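\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{condition}{Condition}
\title{Optimal Estimation in the Accelerated Failure Time Model\\ for Interval-Censored Data under Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
We determine how accurately the coefficients of the accelerated failure time model can be estimated from interval-censored data, for every sample size and every configuration of covariates and examination times in a bounded window. The baseline is unknown and has a positive H\"older density. The answer is an explicit norm computed from the design. One estimator has bounded error in this norm, with no logarithmic loss, and a lower bound matches it at each parameter value and in each direction. We also give a necessary and sufficient condition for a sequence of designs to attain its semiparametric information bound. For two samples examined at all times $j/K$ in the window and a baseline distribution of smoothness $\beta$, the rate depends on Diophantine approximation of the acceleration factor. For almost every factor it is $n^{-1/2}+K^{-\beta-1}$ up to logarithms, and slightly more than $n^{1/(2\beta+2)}$ visits are as efficient as continuous monitoring.

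\noindent\textbf{Key Words and Phrases:} Accelerated Failure Time Model; Current Status Data; Diophantine Approximation; Interval Censoring; Local Minimax Rate; Partial Identification; Semiparametric Efficiency.

\section{Introduction}
The theory of a semiparametric regression model usually restricts both the unknown function and the design. The design is observed, and in follow-up studies it often visibly violates the restrictions: covariates are categorical, visits follow a protocol, and times are recorded in whole months. In the accelerated failure time (AFT) model this matters, because the coefficient $\gamma$ acts on the argument of the unknown baseline. With finitely many covariate values and examination times, $\gamma$ is in general not even identified.

Existing root-$n$ theory concerns smooth designs. See \cite{RTA} and \cite{TC} for interval-censored data and \cite{KS} for the binary choice model. For current status data with log examination time $U$, \cite{MVW} require three derivatives of $\E(X\mid U-\gamma^\T X=\cdot)$. \cite{GH} require two derivatives of this function and of the density of $U-\gamma^\T X$, outside a finite set. For discrete designs, \cite{BH} and \cite{MM} study identification. \cite{TBK} let an examination grid become finer with $n$, in a model without covariates.

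\cite{Guan} fits the AFT model with Bernstein polynomials and assumes no smoothness of the covariate and examination distributions. He states the rate $(\log\log n)^\alpha/n$ for a chi-square distance between the fitted and the true law. When no event time is observed exactly, this distance does not by itself control $\gamma$, and his second convergence theorem supposes that an almost root-$n$ estimator of $\gamma$ is available. His example, the breast cosmesis study, has one binary covariate and times in months. This raises the question answered here: \emph{for an arbitrary design, how well can $\gamma$ be estimated?}

Theorems \ref{upper} and \ref{lower} give the answer up to constants that do not depend on the design, the sample size or the number of covariates. They cover regular, irregular and partially identified designs by one formula. Theorem \ref{grid} evaluates the formula for two samples on a calendar grid. Theorem \ref{eff} characterizes the sequences of designs for which the information bound is attainable, and Theorems \ref{grideff} and \ref{iid} apply it to grids and to random designs.

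The closest general results concern convex models. There a modulus of continuity gives the minimax risk for a linear functional \citep{DL,Don,AK}. The AFT model is not convex, but it is a union of convex models indexed by $\gamma$. \cite{JN} treat finite unions of convex sets and obtain the worst-case risk up to a sample size factor logarithmic in the number of sets. We use the tests between convex hypotheses of \cite{GJN}, a tournament of the kind developed by \cite{LeCam} and \cite{Birge}, and a pointwise two-point benchmark in the spirit of \cite{CL}. The new step is that composing one baseline with the inverse of another linearizes the AFT model exactly. The local modulus then becomes a norm that is free of the baseline and changes slowly with $\gamma$. This removes the logarithm and makes the rate computable.

\section{Methodology}
Let $T_1,\dots,T_n$ be independent event times with
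\[
\log T_i=\gamma^\T x_i+\varepsilon_i,\qquad \gamma\in\Gamma,
\]
where $\Gamma\subset\R^d$ is compact and the errors have an unknown distribution function $F$. The true values are $\gamma_0$ and $F_0$, and $f_0=F_0'$.

The status of subject $i$ is known at the log times in a set $A_i$, a nonempty finite union of compact intervals, which may be single points. The observation $Z_i$ is $\log T_i$ if this lies in $A_i$, and otherwise the component of $\R\setminus A_i$ containing it. One point gives current status data, finite sets give Case $k$ and mixed case data, and intervals give periods of exact observation. The \emph{design} is the list $(x_i,A_i)$, $i\le n$. Random designs independent of the errors are treated by conditioning. The residual examination times are
\[
v_{i\gamma}(u)=u-\gamma^\T x_i,\qquad u\in A_i .
\]

For functions on $\R$, let $\|g\|_0=\|g\|_\infty$ be the essential supremum. For $0<b<1$ let $\|g\|_b$ be $\|g\|_\infty$ plus the H\"older constant of order $b$. For $b\ge1$ and Lipschitz $g$ let $\|g\|_b=\|g\|_\infty+\|g'\|_{b-1}$.

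\begin{assump}\label{A1}
The $x_i$ span $\R^d$, and a fixed compact interval $I$ contains $v_{i\gamma}(A_i)$ for all $i$ and all $\gamma\in\Gamma$.
\end{assump}
\begin{assump}\label{A2}
On $I$, $F_0$ agrees with a member of the convex class
\[
\cF(\beta,L)=\{F:\R\to\R\text{ Lipschitz}:\ F'\ge 1/L,\ \|F'\|_{\beta-1}\le L,\ 1/L\le F\le1-1/L\text{ on }I\},
\]
where $\beta\ge\beta_0$. In general $\beta_0=2$. If every $A_i$ is finite with gaps at least a fixed $\eta>0$, as for current status data, we take $\beta_0=1$.
\end{assump}

Only the values of $F$ on $I$ affect the data, so we identify a baseline with its representative in $\cF(\beta,L)$. In this section all constants depend only on $\beta$, $L$, $I$ and, when $\beta_0=1$, on $\eta$.

For a Lipschitz function $e$ on $A_i$, define a function $D_ie$ and a measure $\nu_i$ on the possible values of $Z_i$ as follows.
\begin{center}
\begin{tabular}{lll}
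value of $Z_i$ & $D_ie$ & $\nu_i$\\ \hline
$(-\infty,\min A_i)$ & $e(\min A_i)$ & mass $1$\\
a bounded gap $(a,b)$ & $\{e(b)-e(a)\}/(b-a)$ & mass $b-a$\\
a point $u\in A_i$ & $e'(u)$ & Lebesgue measure\\
$(\max A_i,\infty)$ & $-e(\max A_i)$ & mass $1$
\end{tabular}
\end{center}
Then $\int D_ie\,d\nu_i=0$. The $\nu_i$-density $p_{i\gamma F}$ of $Z_i$ is $D_iF(v_{i\gamma})$, plus $1$ in the last row. It takes values in $[1/L,L]$ and is affine in $F$. The loglikelihood is $\ell(\gamma,F)=\sum_i\log p_{i\gamma F}(Z_i)$. Put $|e|_i^2=\int(D_ie)^2d\nu_i$. For one examination at $u$ this is $2e(u)^2$.

For $t\ge1$ define the \emph{design norm} of $h\in\R^d$ by
\begin{equation}\label{norm}
\|h\|_{\gamma,t}=\inf_g\Big\{\frac{R_\gamma(h,g)}{t}+\|g\|_\beta\Big\},\qquad
R_\gamma(h,g)^2=\sum_{i=1}^n\big|h^\T x_i-g(v_{i\gamma})\big|_i^2 .
\end{equation}
It is a norm because the $x_i$ span $\R^d$. Changing $\gamma$ by $h$ shifts the residual times of subject $i$ by $h^\T x_i$. A deformation $g$ of the time axis absorbs part of these shifts into the baseline, at the price $\|g\|_\beta$. The quantity $R_\gamma(h,g)$ measures the part that remains visible.

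\paragraph{Algorithm for finding $\hat\gamma$.}
The constants $r_0$ and $L_1\ge L$ come from Lemma \ref{warp}, and $C_1$ from the proof of Theorem \ref{upper}. Carry out Steps 0--2 for each integer $k\ge d$, with $t=\sqrt k$.
\begin{itemize}
\item[Step 0:] Choose a maximal set $\cN\subset\Gamma$ whose distinct points satisfy
$\max\{\|\gamma-\gamma'\|_{\gamma,t},\|\gamma-\gamma'\|_{\gamma',t}\}\ge r_0$.
\item[Step 1:] For each pair $\gamma,\gamma'$ in $\cN$, fix a solution $(F,G)$ of the convex problem
\[
\rho(\gamma,\gamma')^2=\min_{F,G\in\cF(\beta,L_1)}\ -\sum_i\log\int(p_{i\gamma F}\,p_{i\gamma'G})^{1/2}d\nu_i .
\]
The larger of $\ell(\gamma,F)$ and $\ell(\gamma',G)$ decides which point beats the other. Ties are broken by a fixed rule.
\item[Step 2:] Let $\hat\gamma_k$ minimize $m(\gamma)=\max\{\rho(\gamma,\gamma'):\gamma'\text{ beats }\gamma\}$ over $\cN$, with $\max\emptyset=0$. Put $\cC_k=\{\gamma\in\Gamma:\|\gamma-\hat\gamma_k\|_{\hat\gamma_k,t}\le C_1\}$.
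\item[Step 3:] Take the least $k\ge d$ for which $\bigcap_{j\ge k}\cC_j$ is nonempty, and let $\hat\gamma$ be the lexicographically first point of this set.
\end{itemize}
Taking $g=0$ in (\ref{norm}) shows that $\cN$ is finite and that $\cC_j=\Gamma$ for large $j$. Step 3 is the intersection device of \cite{Lepski}, as used by \cite{DLLO}.

\begin{theorem}\label{upper}
Under Assumptions \ref{A1} and \ref{A2} there is a constant $C$ such that the following hold for every $n$, $d$, design and $\gamma_0\in\Gamma$.
\begin{itemize}
\item[(a)] For every $t\ge\sqrt d$,
\[
\Pr\{\|\hat\gamma-\gamma_0\|_{\gamma_0,t}\le C\}\ge1-e^{-t^2}.
\]
\item[(b)] For every integer $k\ge d$, with probability at least $1-e^{-k}$, we have
$\gamma_0\in\cC_k\subset\{\gamma:\|\gamma-\gamma_0\|_{\gamma_0,\sqrt k}\le C\}$ and
\begin{equation}\label{profile}
\inf_F\frac1n\sum_i\int\frac{(p_{i\hat\gamma_kF}-p_{i\gamma_0F_0})^2}{p_{i\gamma_0F_0}}\,d\nu_i\le\frac{Ck}{n},
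\end{equation}
where the infimum is over Lipschitz distribution functions.
\end{itemize}
\end{theorem}

\begin{theorem}\label{lower}
Under Assumptions \ref{A1} and \ref{A2} there is a constant $c>0$ such that the following hold for every $n$, $d$, design and $\gamma_0\in\Gamma$.
\begin{itemize}
\item[(a)] Let $t^2\ge2$, $\|h\|_{\gamma_0,t}\le c$ and $\gamma_0+h\in\Gamma$. There is $F_1\in\cF(\beta,L_1)$ such that, for every estimator $\check\gamma$ and every seminorm $N$ on $\R^d$,
\[
{\Pr}_{\gamma,F}\{N(\check\gamma-\gamma)\ge N(h)/2\}>e^{-t^2}
\]
at $(\gamma,F)=(\gamma_0,F_0)$ or at $(\gamma,F)=(\gamma_0+h,F_1)$.
\item[(b)] Suppose $\Gamma$ contains the ball $\{\gamma:\|\gamma-\gamma_0\|_{\gamma_0,\sqrt d}\le c\}$. For every $\check\gamma$ there are $\gamma$ in this ball and $F\in\cF(\beta,L_1)$ with $\Pr_{\gamma,F}\{\|\check\gamma-\gamma\|_{\gamma_0,\sqrt d}\ge c/16\}\ge1/2$.
\end{itemize}
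\end{theorem}

Theorem \ref{upper}, applied with $L_1$, covers both points in Theorem \ref{lower}(a), and the norms at these points are equivalent by Lemmas \ref{warp} and \ref{inverse}. So let $t^2\ge\max(d,2)$, and let $\Gamma$ contain the ball of radius $c$ about $\gamma_0$. Then the local minimax error for a contrast $a^\T\gamma$ at confidence $1-e^{-t^2}$ has the exact order
\[
\sup\{a^\T h:\|h\|_{\gamma_0,t}\le1\},
\]
and $\hat\gamma$ attains it for all $a$ and $t$ at once. The sets $\cC_k$ are finite-sample confidence regions of this size.

\begin{rem}
The distance in (\ref{profile}) is the fixed-design form of the chi-square distances used by \cite{Guan} for censored data. It has the parametric order $d/n$ for every design once the baseline is profiled out. We do not claim this rate for an estimate of the baseline.
\end{rem}

\begin{rem}
The bound $L$ need not be known. For given $k$, compute the regions $\cC_{k+L'}$ for the classes $\cF(\beta,L')$, $L'=2,3,\dots$, and intersect them over $L'$ as in Step 3. A union bound gives Theorem \ref{upper}(a) at $t^2=k$, with a larger constant. Likewise, if $L$ is known and $\beta$ is one of $q$ given values, intersect the $q$ regions in order of increasing $\beta$ for as long as the intersection is nonempty. The failure probability is then at most $qe^{-k}$.
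\end{rem}

\begin{rem}
If $0\in I$, both theorems remain true when all baselines are required to satisfy $F(0)=1/2$ and $g(0)=0$ is imposed in (\ref{norm}), because every deformation in the proofs then fixes $0$. With an intercept among the covariates, this gives the optimal rate for the log median survival time at each covariate value.
\end{rem}

\section{Two Samples on a Calendar Grid}\label{secgrid}
Let half the subjects have $x_i=0$ and half $x_i=1$. Their survival functions are $S_0(s)$ and $S_0(\theta s)$, where $\theta=e^{-\gamma_0}$. Examinations take place on the grid
\[
\cT_K=\{j/K:j\in\mathbb Z\}\cap[\tau_l,\tau_u],\qquad 0<\tau_l<\tau_u .
\]
We assume that $\tau_l/\tau_u<\theta<\tau_u/\tau_l$, that $\gamma_0$ is interior to $\Gamma$, and that $K\to\infty$ with $K=o(n)$.

In the \emph{panel} scheme every subject is examined at all times in $\cT_K$, and $\beta_0=2$. In the \emph{current status} scheme each subject is examined once, each sample is spread as evenly as possible over $\cT_K$, and $\beta_0=1$. By Theorems \ref{upper} and \ref{lower}, the local minimax rate at a fixed confidence level is $r_n=1/\|1\|_{\gamma_0,1}$. Put
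\[
\delta_*=\min\{|\theta l-j|:\ l/K,\ j/K\in\cT_K\}.
\]
Recall that $\theta$ is \emph{badly approximable} if $\inf_{q\ge1}q\,\mathrm{dist}(q\theta,\mathbb Z)>0$.

\begin{theorem}\label{grid}
(a) In the panel scheme $r_n\asymp n^{-1/2}+\delta_*K^{-\beta}$, uniformly on compact sets of admissible $\theta$.

(b) If $\theta$ is badly approximable, then
\[
r_n\asymp\begin{cases}n^{-1/2}+K^{-\beta-1}&\text{in the panel scheme},\\
n^{-1/2}+(nK^\beta)^{-1/3}+K^{-\beta-1}&\text{in the current status scheme}.\end{cases}
\]
For Lebesgue almost every $\theta$ these relations hold within a factor $O(\log^2K)$.
\end{theorem}

At $\theta=1+1/(2\tau_uK)$ we have $\delta_*\asymp1$, so the worst-case panel rate is $n^{-1/2}+K^{-\beta}$. A typical $\theta$ gains a further factor of about $K$, because a few visits of one sample nearly coincide with rescaled visits of the other. With panel data every subject informs on those few visits. With current status data only the subjects examined there do, which produces the middle term.

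\section{Asymptotic Results}
We now consider sharp constants. Fix $d$, $\Gamma$ and $I$, and take a sequence of designs satisfying Assumption \ref{A1}. Let $\gamma_0$ be interior to $\Gamma$, which forces the $x_i$ to be bounded. Except in Theorem \ref{iid}(a), let $\beta>\beta_0$ and $F_0\in\cF(\beta,L/2)$. Write $v_i=v_{i\gamma_0}$ and $p_i=p_{i\gamma_0F_0}$. The Fisher information per subject in the direction $(h,g)$ is
\[
B_n(h,g)=\frac1n\sum_i\int\frac{[D_i\{h^\T x_if_0(v_i)-g(v_i)\}]^2}{p_i}\,d\nu_i .
\]
\begin{condition}\label{C1}
A compact set $\cS\subset I$ without isolated points contains all the sets $v_i(A_i)$. For each open set $O$ meeting $\cS$, the proportion of subjects with $v_i(A_i)\cap O\ne\emptyset$ has a positive lower limit.
\end{condition}
\begin{condition}\label{C2}
$B_n(h,g)$ has a limit $B(h,g)$ whenever $\|g\|_\beta<\infty$. The efficient information $J$, defined by $h^\T Jh=\inf_gB(h,g)$, is nonsingular.
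\end{condition}

Call $\check\gamma$ \emph{uniformly efficient} if $\sqrt n(\check\gamma-\gamma_n)\to N(0,J^{-1})$ in law under every sequence $(\gamma_n,F_n)$ such that $\gamma_n=\gamma_0+O(n^{-1/2})$, $F_n\in\cF(\beta,L)$ and $F_n\to F_0$ uniformly on $\cS$.

\paragraph{Algorithm for finding $\tilde\gamma$.}
Fix a sequence in $\cF(\beta,L)$ that is dense for the uniform norm on $I$.
\begin{itemize}
\item[Step 0:] Round $\hat\gamma$ to a nearest point $\bar\gamma$ of $n^{-1/2}\mathbb Z^d$.
\item[Step 1:] Draw $\bar F$ from the first $\lceil\log n\rceil$ terms of the sequence, with probabilities proportional to $\exp\{n^{-3/4}\ell(\bar\gamma,F)\}$. Put $\bar f=\bar F'$ and $\bar p_i=p_{i\bar\gamma\bar F}$.
\item[Step 2:] For $j\le d$ let $a_{ij}(g)=D_i\{x_{ij}\bar f(v_{i\bar\gamma})-g(v_{i\bar\gamma})\}$. Let $\bar g_j$ minimize $Q_j(g)=n^{-1}\sum_i\int a_{ij}(g)^2/\bar p_i\,d\nu_i$ subject to $\|g\|_\beta\le\sqrt n$.
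\item[Step 3:] Let $w_i$ be the vector with entries $a_{ij}(\bar g_j)/\bar p_i$, and put
\[
\bar J=\frac1n\sum_i\int w_iw_i^\T\bar p_i\,d\nu_i,\qquad
\tilde\gamma=\bar\gamma-\bar J^{-1}\frac1n\sum_iw_i(Z_i).
\]
If $\bar\gamma\notin\Gamma$ or $\bar J$ is singular, put $\tilde\gamma=\hat\gamma$.
\end{itemize}
Steps 0 and 3 are the discretized one-step method of \cite{LeCam}. Step 1 has the form of the exponential mechanism of \cite{MT}, and it replaces sample splitting.

\begin{theorem}\label{eff}
Under Conditions \ref{C1} and \ref{C2}, a uniformly efficient estimator exists if and only if
\begin{equation}\label{crit}
J_n(h,\epsilon):=\min_{\|g\|_\beta\le\epsilon\sqrt n}B_n(h,g)\longrightarrow h^\T Jh\qquad\text{for all $h$ and all $\epsilon>0$}.
\end{equation}
In that case $\tilde\gamma$ is uniformly efficient and $\bar J\to J$ in probability.
\end{theorem}

\begin{theorem}\label{grideff}
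Both schemes of Section \ref{secgrid} satisfy Conditions \ref{C1} and \ref{C2}. For the panel scheme, $J$ is the information under continuous monitoring on $[\tau_l,\tau_u]$. For the current status scheme, it is the information under a uniformly distributed examination time. If $\theta$ is badly approximable, a uniformly efficient estimator exists if and only if
\[
K/n^{1/(2\beta+2)}\to\infty\quad\text{(panel)},\qquad K/n^{1/(2\beta)}\to\infty\quad\text{(current status)}.
\]
For almost every $\theta$, $K^{\beta+1}/(\sqrt n\log^2K)\to\infty$ suffices in the panel scheme.
\end{theorem}

Finally let the $(x_i,A_i)$ be independent and identically distributed. Their law is arbitrary, subject to the inclusion in Assumption \ref{A1}. Define a matrix $M$ by
$h^\T Mh=\inf_g\E|h^\T x_1-g(v_1)|_1^2$, the infimum being over smooth $g$. For current status data $M=2\E\,\mathrm{Var}(x_1\mid v_1)$. Let $\cS$ be the set of points all of whose neighborhoods meet $v_1(A_1)$ with positive probability.

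\begin{theorem}\label{iid}
(a) Let $\beta\ge\beta_0$, and let $\varrho_n$ be the Euclidean radius of the unit ball of $\|\cdot\|_{\gamma_0,1}$. If $M$ is nonsingular, then $\sqrt n\varrho_n=O_P(1)$, and $\hat\gamma$ is root-$n$ consistent uniformly in $F_0\in\cF(\beta,L)$. If $M$ is singular, then $\sqrt n\varrho_n\to\infty$ almost surely.

(b) If $\cS$ has no isolated points and $J$ is nonsingular, then $\sqrt n(\tilde\gamma-\gamma_0)\to N(0,J^{-1})$ in law.
\end{theorem}

\begin{rem}
The need for positive information is classical \citep{Cham}. In general semiparametric models it is not sufficient for a root-$n$ rate \citep{RB}. Theorem \ref{iid} requires no density for the design and no smooth conditional mean. With $\beta_0=2$ it also allows any number of examinations, arbitrarily close together.
\end{rem}

\section{Concluding Remarks}
The difficulty of estimating $\gamma$ is governed by how well the covariates can be imitated by a smooth function of the residual examination time. The norm (\ref{norm}) involves neither the responses nor $F_0$, so it can be used to compare examination schedules before a study begins.

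The results assume a positive density on a bounded residual window. Outside the setting of Theorem \ref{eff}, optimality is up to constants. For fixed $d$ and bounded covariates the tournament needs polynomially many convex programs, but we have not implemented it. Whether the Bernstein likelihood estimator attains the bound of Theorem \ref{upper} for some choice of degree is not settled here.

\begin{thebibliography}{99}\small
\bibitem[Armstrong and Koles\'ar(2018)]{AK} Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\bibitem[Bierens and Hartog(1988)]{BH} Bierens, H. J. and Hartog, J. (1988). Non-linear regression with discrete explanatory variables, with an application to the earnings function. \emph{J. Econometrics} 38, 269--299.
\bibitem[Birg\'e(2006)]{Birge} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
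\bibitem[Cai and Low(2015)]{CL} Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. \emph{Statist. Sinica} 25, 423--456.
\bibitem[Chamberlain(1986)]{Cham} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.
\bibitem[Devroye et al.(2016)]{DLLO} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\bibitem[Donoho(1994)]{Don} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem[Donoho and Liu(1991)]{DL} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\bibitem[Goldenshluger et al.(2015)]{GJN} Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electron. J. Statist.} 9, 1645--1712.
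\bibitem[Groeneboom and Hendrickx(2018)]{GH} Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. \emph{Ann. Statist.} 46, 1415--1444.
\bibitem[Guan(2019)]{Guan} Guan, Z. (2019). Maximum approximate likelihood estimation in accelerated failure time model for interval-censored data. arXiv:1911.07087.
\bibitem[Juditsky and Nemirovski(2018)]{JN} Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.
\bibitem[Klein and Spady(1993)]{KS} Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica} 61, 387--421.
\bibitem[Le Cam(1986)]{LeCam} Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\bibitem[Lepski(1990)]{Lepski} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
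\bibitem[Magnac and Maurin(2008)]{MM} Magnac, T. and Maurin, E. (2008). Partial identification in monotone binary models: discrete regressors and interval data. \emph{Rev. Econom. Stud.} 75, 835--864.
\bibitem[McSherry and Talwar(2007)]{MT} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{Proc. 48th FOCS}, 94--103.
\bibitem[Murphy et al.(1999)]{MVW} Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. \emph{Math. Methods Statist.} 8, 407--425.
\bibitem[Rabinowitz et al.(1995)]{RTA} Rabinowitz, D., Tsiatis, A. and Aragon, J. (1995). Regression with interval-censored data. \emph{Biometrika} 82, 501--513.
\bibitem[Ritov and Bickel(1990)]{RB} Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\bibitem[Tang et al.(2012)]{TBK} Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. \emph{Ann. Statist.} 40, 45--72.
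\bibitem[Tian and Cai(2006)]{TC} Tian, L. and Cai, T. (2006). On the accelerated failure time model for current status and interval censored data. \emph{Biometrika} 93, 329--342.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\section{Appendix}
\subsection{Three lemmas}
The letters $c$ and $C$ denote positive constants that may change from line to line. We use two standard consequences of the chain rule, valid for $\beta\ge1$. If $\|\phi'\|_{\beta-1}\le H$, then $\|(\psi\circ\phi)'\|_{\beta-1}\le C_H\|\psi'\|_{\beta-1}$. If also $\phi'\ge1/H$, then $\|(\phi^{-1})'\|_{\beta-1}\le C_H$.

Let $\chi$ be a fixed smooth function with compact support that equals $1$ near $I$. Define the pseudometric
\[
\Delta(\gamma,F;\gamma',G)=\Big\{\sum_i|F(v_{i\gamma})-G(v_{i\gamma'})|_i^2\Big\}^{1/2}.
\]

\begin{lemma}\label{basic}
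(a) Let $F,G\in\cF(\beta,L)$, $p=p_{i\gamma F}$ and $q=p_{i\gamma'G}$. Each of $\int(p-q)^2/q$, $\int p\log(p/q)$ and $-\log\int\sqrt{pq}$ is within constant factors of $|F(v_{i\gamma})-G(v_{i\gamma'})|_i^2$.

(b) Let $y$ and $e$ be Lipschitz on $A_i$, and let $y$ have Lipschitz constant $H$. Then
\[
|\psi(y+e)-\psi(y)|_i\le C(1+H)\|\psi'\|_{\beta_0-1}|e|_i .
\]
\end{lemma}
\begin{proof}
(a) The last quantity equals $\int(p-q)^2d\nu_i$. Both densities lie in $[1/L,L]$, so it is comparable to the chi-square and squared Hellinger distances, between which the Kullback--Leibler divergence lies. Also $\int\sqrt{pq}\ge1/L$, so $-\log\int\sqrt{pq}\asymp1-\int\sqrt{pq}$.

(b) The mass of $\nu_i$ is at most $2+|I|$. Hence
\begin{equation}\label{sup}
\sup_{A_i}|e|\le\int|D_ie|\,d\nu_i\le C|e|_i .
\end{equation}
Let $E=\psi(y+e)-\psi(y)$, so that $|E|\le\|\psi'\|_\infty\sup|e|$. If $\beta_0=1$, then $|D_iE|\le(1+2/\eta)\sup|E|$ and the claim follows. If $\beta_0=2$, then for $a<b$ in $A_i$,
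\[
|E(b)-E(a)|\le\|\psi'\|_\infty|e(b)-e(a)|+\|\psi''\|_\infty|e(a)|\,H(b-a).
\]
Thus $|D_iE|\le\|\psi'\|_\infty|D_ie|+H\|\psi''\|_\infty\sup|e|$, and (\ref{sup}) gives the claim.
\end{proof}

\begin{lemma}\label{warp}
There are constants $r_0>0$ and $L_1\ge L$ with the following property. Let $F\in\cF(\beta,L)$, $\|g\|_\beta\le r_0$ and $F_g=F\circ(\mathrm{id}-g)^{-1}$. Then $F_g\in\cF(\beta,L_1)$, $\|F_g-F\|_\infty\le L\|g\|_\infty$, and
\[
\Delta(\gamma,F;\gamma+h,F_g)\le CR_\gamma(h,g)\qquad\text{whenever }\gamma,\gamma+h\in\Gamma .
\]
\end{lemma}
\begin{proof}
Take $r_0=1/(2L^2)$. The map $\phi=\mathrm{id}-g$ satisfies $1/2\le\phi'\le3/2$ and $\|\phi^{-1}-\mathrm{id}\|_\infty\le\|g\|_\infty$. So $\|F_g-F\|_\infty\le L\|g\|_\infty\le1/(2L)$, and the chain rule gives $F_g\in\cF(\beta,L_1)$. With $e_i=h^\T x_i-g(v_{i\gamma})$ we have the identity
\[
F(v_{i\gamma})=F_g\{v_{i\gamma}-g(v_{i\gamma})\}=F_g(v_{i,\gamma+h}+e_i).
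\]
Apply Lemma \ref{basic}(b) with $\psi=F_g$ and sum the squares.
\end{proof}

\begin{lemma}\label{inverse}
Suppose $F,G\in\cF(\beta,L_1)$ and $\Delta(\gamma,F;\gamma',G)\le st$. Then
\[
\|\gamma'-\gamma\|_{\gamma,t}\le C(1+s),\qquad \|h\|_{\gamma,t}\le C(1+s)\|h\|_{\gamma',t}\quad\text{for all }h .
\]
The same holds with $\gamma$ and $\gamma'$ interchanged.
\end{lemma}
\begin{proof}
Let $\phi=G^{-1}\circ F$. Then $\|\phi'\|_{\beta-1}\le C$, and $|\phi-\mathrm{id}|\le L_1|F-G|\le L_1$ on $I$. Put
\[
e_i=\phi(v_{i\gamma})-v_{i\gamma'}=G^{-1}\{F(v_{i\gamma})\}-G^{-1}\{G(v_{i\gamma'})\}.
\]
Lemma \ref{basic}(b) with $\psi=G^{-1}$ gives $(\sum_i|e_i|_i^2)^{1/2}\le Cst$. The function $g_0=\chi\cdot(\mathrm{id}-\phi)$ has $\|g_0\|_\beta\le C$, and
\[
(\gamma'-\gamma)^\T x_i-g_0(v_{i\gamma})=v_{i\gamma}-v_{i\gamma'}-v_{i\gamma}+\phi(v_{i\gamma})=e_i .
\]
This proves the first inequality.

For any $g$ we have $\|g\circ\phi\|_\beta\le C\|g\|_\beta$ and
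\[
h^\T x_i-(g\circ\phi)(v_{i\gamma})=\{h^\T x_i-g(v_{i\gamma'})\}+\{g(v_{i\gamma'})-g(v_{i\gamma'}+e_i)\}.
\]
By Lemma \ref{basic}(b), $R_\gamma(h,g\circ\phi)\le R_{\gamma'}(h,g)+Cst\|g\|_\beta$. Taking the infimum over $g$ proves the second inequality. The hypothesis is symmetric in the two points.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
\begin{proof}
Fix $k\ge d$ and $t=\sqrt k$, and omit $t$ from the norms.

\emph{The tests.} The minimum in Step 1 is attained, by the Arzel\`a--Ascoli theorem. We recall the argument of \cite{GJN}. Let $p_i,q_i$ be the densities of the minimizing pair $(F,G)$ for $(\gamma,\gamma')$. Let $\tilde F\in\cF(\beta,L_1)$, and put
\[
\alpha_i=\int\sqrt{p_iq_i}\,d\nu_i,\qquad\tilde\alpha_i=\int p_{i\gamma\tilde F}\sqrt{q_i/p_i}\,d\nu_i .
\]
Moving $F$ toward $\tilde F$ cannot increase $\sum\log\alpha_i$. Differentiation gives $\sum(\tilde\alpha_i/\alpha_i-1)\le0$, and therefore $\prod\tilde\alpha_i\le\prod\alpha_i$. By Markov's inequality,
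\begin{equation}\label{test}
{\Pr}_{\gamma,\tilde F}(\gamma'\text{ beats }\gamma)\le e^{-\rho(\gamma,\gamma')^2}.
\end{equation}

\emph{A point of $\cN$ near the truth.} By maximality there is $\gamma_*\in\cN$ with $\|\gamma_*-\gamma_0\|_{\gamma_0}<r_0$. Lemma \ref{warp} gives $F_*\in\cF(\beta,L_1)$ with
\begin{equation}\label{near}
\Delta(\gamma_0,F_0;\gamma_*,F_*)\le Ct .
\end{equation}

\emph{Counting.} Let $\cN_s=\{\gamma\in\cN:\rho(\gamma_*,\gamma)\le st\}$. By Lemmas \ref{basic}(a) and \ref{inverse}, each $\gamma\in\cN_s$ satisfies
\[
\|\gamma-\gamma_*\|_{\gamma_*}\le C(1+s),\qquad\|\cdot\|_\gamma\le C(1+s)\|\cdot\|_{\gamma_*}.
\]
So, in the single norm $\|\cdot\|_{\gamma_*}$, the set $\cN_s$ lies in a ball of radius $C(1+s)$ and its points are at least $r_0/\{C(1+s)\}$ apart. Comparing volumes gives $\#\cN_s\le\{C(1+s)\}^{2d}$.

\emph{The tournament.} Since $t^2\ge d$, (\ref{test}) gives, for every integer $s$ larger than a constant,
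\[
{\Pr}_{\gamma_*,F_*}\{m(\gamma_*)>st\}\le\sum_{j\ge s}\{C(2+j)\}^{2d}e^{-j^2t^2}
\le\Big\{\sum_{j\ge s}C^2(2+j)^2e^{-j^2}\Big\}^{t^2}\le e^{-s^2t^2/2}.
\]
By (\ref{near}) and Lemma \ref{basic}(a), the likelihood ratio of $(\gamma_0,F_0)$ to $(\gamma_*,F_*)$ has second moment at most $e^{Ct^2}$ under the latter law. The Cauchy--Schwarz inequality yields
\[
{\Pr}_{\gamma_0,F_0}\{m(\gamma_*)>st\}\le e^{Ct^2-s^2t^2/4}\le e^{-k}
\]
for a sufficiently large constant $s$, which we now fix.

Suppose $m(\gamma_*)\le st$. Then also $m(\hat\gamma_k)\le st$. Either $\hat\gamma_k=\gamma_*$ or one of the two beats the other, so $\rho(\gamma_*,\hat\gamma_k)\le st$. Thus there are $F,G\in\cF(\beta,L_1)$ with
\begin{equation}\label{win}
\Delta(\gamma_*,F;\hat\gamma_k,G)\le Ct .
\end{equation}
Apply Lemma \ref{inverse} to (\ref{near}) and to (\ref{win}). The norms at $\gamma_0$, $\gamma_*$ and $\hat\gamma_k$ are within constant factors of each other, and $\hat\gamma_k-\gamma_0$ is bounded in each of them by a constant $C_1$. This proves both inclusions in (b).

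For (\ref{profile}), let $\sigma:\R\to(0,1)$ be a fixed smooth increasing bijection with bounded derivatives that is the identity on $[1/L_1,1-1/L_1]$. Put $\psi=\sigma\circ F_*\circ F^{-1}$. Then $\psi\circ F=F_*$ on $I$, and $\psi\circ G$ is a Lipschitz distribution function. By Lemma \ref{basic}(b) and (\ref{win}), $\Delta(\gamma_*,F_*;\hat\gamma_k,\psi\circ G)\le Ct$. Add (\ref{near}) and use $p_{i\gamma_0F_0}\ge1/L$.

For (a), let $t\ge\sqrt d$ be arbitrary and put $k=\lceil t^2\rceil+1\le3t^2$. The events in (b) hold for all $j\ge k$, except with probability at most $\sum_{j\ge k}e^{-j}\le e^{-t^2}$. When they hold, $\gamma_0\in\bigcap_{j\ge k}\cC_j$, and hence $\hat\gamma\in\cC_k$. Finally $\|\cdot\|_{\gamma_0,t}\le\sqrt3\,\|\cdot\|_{\gamma_0,\sqrt k}$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Let $t\ge1$, $\|h\|_{\gamma_0,t}\le c$ and $\gamma_0+h\in\Gamma$. There is $g$ with $\|g\|_\beta\le2c$ and $R_{\gamma_0}(h,g)\le2ct$. Take $F_1=(F_0)_g$. For small $c$, Lemmas \ref{warp} and \ref{basic}(a) show that the laws $P_0$ and $P_1$ of the sample under $(\gamma_0,F_0)$ and $(\gamma_0+h,F_1)$ have Kullback--Leibler divergence at most $t^2/4$ in both directions.

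(a) For every event $E$ we have $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}(P_0,P_1)}$ \citep[Lemma 2.6]{Tsy}. For $t^2\ge2$ the right side exceeds $2e^{-t^2}$. Take $E=\{N(\check\gamma-\gamma_0)\ge N(h)/2\}$ and use the triangle inequality.

(b) A maximal $c/8$-separated subset of the ball has at least $8^d$ points. Attach to each point the baseline constructed above, with $t^2=d$. By Fano's inequality, every rule for identifying the point has average error probability at least $1-(d/4+\log2)/(d\log8)>1/2$. An estimate within $c/16$ of the point would identify it.
\end{proof}

\subsection{Proof of Theorem \ref{grid}}
\begin{proof}
Write $g(v)=G(e^v)$. After multiplication by cutoff functions, which changes no value at a design point, the H\"older norms of $g$ and $G$ bound each other. On this scale the residual times are $\cT_K$ in sample 0 and $s_l=\theta l/K$, $l/K\in\cT_K$, in sample 1. Let $a_l$ be a point of $\cT_K$ nearest to $s_l$, and put $\delta_l=K|s_l-a_l|$. Then $\delta_*=\min_l\delta_l\le1$ for large $K$, because the two windows overlap. We first establish three facts.

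\emph{(I) For $0<\delta\le1$ and bounded numbers $y_l$, there is $G$ with $\|G\|_\beta\le CK^\beta/\delta$, $G=0$ on $\cT_K$, and $G(s_l)=y_l1\{\delta_l\ge\delta\}$.} Take
\[
G(s)=\sum_{l:\,\delta_l\ge\delta}y_l\,\omega\{K(s-s_l)\}\,\frac{s-a_l}{s_l-a_l},
\]
where $\omega$ is smooth, $\omega(0)=1$, and $\omega(z)=0$ for $|z|\ge\min(1,\theta)/3$. The terms have disjoint supports, and the support of term $l$ contains no point of $\cT_K$ other than $a_l$. In the variable $z=K(s-s_l)$ this term is $y_l\omega(z)(1\pm z/\delta_l)$, which gives the bound on the norm.

\emph{(II) Let $\cT(l)$ consist of the $\lceil\beta\rceil$ points of $\cT_K$ nearest to $a_l$. If $\delta_l\le1$, then}
\[
|G(s_l)-G(a_l)|\le C\delta_l\Big\{\max_{\cT(l)}|G|+K^{-\beta}\|G\|_\beta\Big\}.
\]
Let $P$ be the Taylor polynomial of $G$ at $a_l$ of degree $\lceil\beta\rceil-1$, so that $|G(s)-P(s)|\le C|s-a_l|^\beta\|G\|_\beta$. On $\cT(l)$, $|P|$ is at most a constant times the expression in braces. Lagrange interpolation then bounds $|P'|$ between $a_l$ and $s_l$ by $CK$ times that expression. Since $\delta_l^\beta\le\delta_l$, (II) follows.

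\emph{(III) Let $\kappa=\min_{1\le q\le\tau_uK}q\,\mathrm{dist}(q\theta,\mathbb Z)$ be positive. Then $\delta_*\ge c\kappa/K$ and $\#\{l:\delta_l<\delta\}\le C\delta K/\kappa$. If $C/(\kappa K)\le\delta\le1/2$, each fixed subinterval of the overlap contains at least $c\delta K$ points $s_l$ with $\delta_l\le\delta$.} The constants in the last assertion depend on the subinterval.

The points $l\theta$, $0\le l\le\tau_uK$, are at least $\kappa/(\tau_uK)$ apart modulo 1, and $\delta_l\ge\mathrm{dist}(l\theta,\mathbb Z)$. This gives the first two assertions. The subinterval contains $s_l$ for $m\asymp K$ consecutive indices with $\delta_l=\mathrm{dist}(l\theta,\mathbb Z)$. By Dirichlet's theorem there are coprime $p,q$ with $q\le m$ and $|q\theta-p|\le1/m$. It follows that $q\ge\kappa m$. Modulo 1, any $q$ consecutive multiples of $\theta$ are obtained by moving $q$ equally spaced points by at most $1/q$ each. So at least $2\delta q-3\ge\delta q$ of them are within $\delta$ of an integer, provided $\delta\ge3/(\kappa m)$. There are at least $m/(2q)$ disjoint runs of length $q$, and (III) follows.

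(a) The choice $g=0$ gives $\|1\|_{\gamma_0,1}\le C\sqrt n$. If $\delta_*>0$, (I) with $y_l=1$ and $\delta=\delta_*$ gives $R_{\gamma_0}(1,g)=0$, and so $\|1\|_{\gamma_0,1}\le CK^\beta/\delta_*$.

Conversely, take any $g$ and put $N=R_{\gamma_0}(1,g)+\|g\|_\beta$. By (\ref{sup}), $|G|\le CN/\sqrt n$ on $\cT_K$ and $|1-G(s_l)|\le CN/\sqrt n$ for all $l$. Fact (II), at an index with $\delta_l=\delta_*$, gives $1\le CN(n^{-1/2}+\delta_*K^{-\beta})$.

(b) By (III), $c\kappa/K\le\delta_*\le C/(\kappa K)$, which settles the panel scheme. In the current status scheme,
\[
R_{\gamma_0}(1,g)^2\asymp\frac nK\Big[\sum_{s\in\cT_K}G(s)^2+\sum_l\{1-G(s_l)\}^2\Big].
\]
Using $g=0$, and then (I) and (III), we obtain
\begin{equation}\label{cs1}
1/r_n\le C\min\{\sqrt n,\ K^{\beta+1}/\kappa,\ K^\beta/\delta+(n\delta/\kappa)^{1/2}\},\qquad0<\delta\le1 .
\end{equation}
In the other direction, if $\delta_l\le\delta\le1$, then (II) gives
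\[
1\le|1-G(s_l)|+C\max_{\cT(l)}|G|+C\delta K^{-\beta}N .
\]
Average the square of this inequality over the $c\delta K$ or more indices supplied by (III). Each grid point belongs to boundedly many of their sets $\cT(l)$. Hence $1\le CN\{(n\delta)^{-1/2}+\delta K^{-\beta}\}$, that is,
\begin{equation}\label{cs2}
r_n\le C\{(n\delta)^{-1/2}+\delta K^{-\beta}\},\qquad C/(\kappa K)\le\delta\le1/2 .
\end{equation}
Let $\delta_0=(K^{2\beta}/n)^{1/3}$. In (\ref{cs2}) use the admissible $\delta$ nearest to $\delta_0$. In (\ref{cs1}) use $\delta_0$ if $\delta_0\le1$. If $\delta_0>1$, then $(nK^\beta)^{-1/3}<n^{-1/2}$ and the first two terms of (\ref{cs1}) suffice. This gives the stated rate within a factor $C/\kappa$.

For badly approximable $\theta$, $\kappa$ is bounded away from zero. For almost every $\theta$, the Borel--Cantelli lemma gives $\kappa\ge c_\theta/\log^2K$.
\end{proof}

\subsection{Proof of Theorem \ref{eff}}
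We work with arrays $a=(a_i)_{i\le n}$, where $a_i\in L^2(\nu_i)$. Put $\langle a,b\rangle_n=n^{-1}\sum_i\int a_ib_i/p_i\,d\nu_i$, and let $\|\cdot\|_{(n)}$ be the corresponding norm. Let $[G]_\gamma$ be the array $(D_iG(v_{i\gamma}))$, and let $X^ha=(h^\T x_i\,a_i)$. Thus
\[
B_n(h,g)=\|X^h[f_0]_{\gamma_0}-[g]_{\gamma_0}\|_{(n)}^2 .
\]
For arrays, $o(1)$ means convergence to zero uniformly in $i$ and in the outcome.

\begin{lemma}\label{compact}
Let $\|G_n\|_\beta$ be bounded and $\gamma_n\to\gamma_0$.
\begin{itemize}
\item[(a)] If $\|[G_n]_{\gamma_n}\|_{(n)}\to0$, then $G_n\to0$ uniformly on $\cS$.
\item[(b)] If $G_n\to0$ uniformly on $\cS$, then $[G_n]_{\gamma_n}=o(1)$ and $[G_n']_{\gamma_n}=o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\beta>\beta_0$, we may pass to a subsequence along which $G_n$ and its first $\beta_0$ derivatives converge uniformly on $I$. Let $G$ be the limit.

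(a) Suppose $G$ were nonzero at a point of $\cS$. By Condition \ref{C1} and (\ref{sup}), $|G_n(v_{i\gamma_n})|_i$ would stay away from zero for a positive proportion of subjects, a contradiction.

(b) We have $G=0$ on $\cS$. Because $\cS$ has no isolated points, also $G'=0$ on $\cS$. Hence $[G]_{\gamma_0}=[G']_{\gamma_0}=0$. Now $|D_ie|$ is at most a constant times the supremum of $|e|$ if $\beta_0=1$, and of $|e|+|e'|$ if $\beta_0=2$, over the convex hull of $A_i$. Since $\max_i|(\gamma_n-\gamma_0)^\T x_i|\to0$, the claim follows.
\end{proof}

Let $\gamma_n$ and $\gamma_n'$ be $\gamma_0+O(n^{-1/2})$. Let $F_n\in\cF(\beta,L_1)$ tend to $F_0$ uniformly on $\cS$. Apply Lemma \ref{compact}(b) to $\chi\cdot(F_n-F_0)$, and use the uniform continuity of the first $\beta_0$ derivatives of $F_0$. This gives
\begin{equation}\label{e0}
[F_n]_{\gamma_n}=[F_0]_{\gamma_0}+o(1),\qquad[F_n']_{\gamma_n}=[f_0]_{\gamma_0}+o(1).
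\end{equation}
Integrating the second relation along the segment from $\gamma_n$ to $\gamma_n'$ gives
\begin{equation}\label{e1}
\sqrt n\,([F_n]_{\gamma_n}-[F_n]_{\gamma_n'})=X^{h_n}[f_0]_{\gamma_0}+o(1),\qquad h_n=\sqrt n(\gamma_n'-\gamma_n).
\end{equation}
Both parts of the lemma applied to $g_n/\sqrt n$, followed by the same integration, show that
\begin{equation}\label{e2}
[g_n]_{\gamma_n}=[g_n]_{\gamma_0}+o(1)\quad\text{if }\|g_n\|_\beta=O(\sqrt n)\text{ and }\|[g_n]_{\gamma_n}\|_{(n)}=O(1).
\end{equation}

\begin{proof}[Proof of sufficiency]
Assume (\ref{crit}). Let the data follow a sequence $(\gamma_n,F_n)$ as in the definition of uniform efficiency.

\emph{The preliminary estimator.} We claim that $\|h\|_{\gamma_n,1}\ge c\sqrt n|h|$ for all $h$ and all large $n$. Otherwise, along a subsequence, there are unit vectors $h_n\to h$ with $\|h_n/\sqrt n\|_{\gamma_n,1}\to0$. Put $\gamma_n'=\gamma_n+h_n/\sqrt n$. Lemma \ref{warp} gives $G_n\in\cF(\beta,L_1)$, tending uniformly to $F_0$, with
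$\|\sqrt n([F_0]_{\gamma_n}-[G_n]_{\gamma_n'})\|_{(n)}\to0$.
Let $g_n=\sqrt n\,\chi\cdot(G_n-F_0)$. By (\ref{e1}), $\|X^h[f_0]_{\gamma_0}-[g_n]_{\gamma_n}\|_{(n)}\to0$. By (\ref{e2}), $B_n(h,g_n)\to0$. This contradicts (\ref{crit}), since $\|g_n\|_\beta=O(\sqrt n)$ and $J$ is nonsingular.

Theorem \ref{upper} now gives $\hat\gamma-\gamma_n=O_P(n^{-1/2})$. With probability arbitrarily close to one, $\bar\gamma$ therefore takes one of boundedly many values. It suffices to prove, for deterministic $\bar\gamma=\gamma_0+O(n^{-1/2})$, that $\bar J\to J$ and that $\tilde\gamma$ has an expansion whose leading term does not depend on $\bar\gamma$.

\emph{The random draw.} Each $\ell(\bar\gamma,F)$ has variance $O(n)$. So its largest deviation from its mean, over the $\lceil\log n\rceil$ candidates, is $o_P(n^{3/4})$. Replacing $\ell$ by $\E\ell$ in Step 1 thus changes the joint law of the data and $\bar F$ by $o(1)$ in total variation. After this replacement $\bar F$ is independent of the data.

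Up to an additive constant, $-n^{-1}\E\ell(\bar\gamma,F)$ is an average Kullback--Leibler divergence, comparable to $\|[F_n]_{\gamma_n}-[F]_{\bar\gamma}\|_{(n)}^2$. Its minimum over the candidates tends to zero, by density and (\ref{e0}). A value exceeding the minimum by $\epsilon$ is drawn with probability at most $\lceil\log n\rceil\exp(-\epsilon n^{1/4})$. By (\ref{e0}) and Lemma \ref{compact}(a), $\bar F\to F_0$ uniformly on $\cS$ in probability. We may therefore treat $\bar F$ as a deterministic sequence with this property.

\emph{Near orthogonality.} Let $\langle\cdot,\cdot\rangle$ be the inner product with $\bar p_i$ in place of $p_i$. By (\ref{e0}), $\bar p_i/p_i\to1$ uniformly. Let $e_j$ be the $j$th unit vector. For fixed $g$ we have $Q_j(g)\to B(e_j,g)$. By (\ref{e0}), (\ref{e2}) and (\ref{crit}),
\begin{equation}\label{lsc}
\liminf Q_j(g_n)\ge J_{jj}\qquad\text{whenever }\|g_n\|_\beta=O(\sqrt n).
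\end{equation}
Hence $Q_j(\bar g_j)\to J_{jj}$, and $\|[\bar g_j]_{\bar\gamma}\|_{(n)}$ is bounded. Let $a^j=X^{e_j}[\bar f]_{\bar\gamma}-[\bar g_j]_{\bar\gamma}$. For fixed $\lambda>0$,
\[
Q_j\{(1+\lambda)\bar g_j\}\le Q_j(\bar g_j)-2\lambda\langle a^j,[\bar g_j]_{\bar\gamma}\rangle+C\lambda^2 .
\]
Apply (\ref{lsc}) and let $\lambda\downarrow0$ to get $\limsup\langle a^j,[\bar g_j]_{\bar\gamma}\rangle\le0$. The optimality of $\bar g_j$ over a symmetric convex set gives
\begin{equation}\label{orth}
\sup_{\|g\|_\beta\le\sqrt n}|\langle a^j,[g]_{\bar\gamma}\rangle|\le\langle a^j,[\bar g_j]_{\bar\gamma}\rangle\longrightarrow0 .
\end{equation}

\emph{The mean.} Put $h_n=\sqrt n(\bar\gamma-\gamma_n)$. Since $\int w_i\bar p_i\,d\nu_i=0$,
\[
n^{-1/2}\sum_i\E w_{ij}(Z_i)=\langle a^j,\sqrt n([F_n]_{\gamma_n}-[F_n]_{\bar\gamma})\rangle+\langle a^j,[\sqrt n\,\chi\cdot(F_n-\bar F)]_{\bar\gamma}\rangle .
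\]
The second term tends to zero by (\ref{orth}). By (\ref{e0}) and (\ref{e1}), the first term is $\langle a^j,X^{h_n}[\bar f]_{\bar\gamma}\rangle+o(1)$. By (\ref{orth}) applied to each $\bar g_k$, this equals
\[
\sum_k\langle a^j,a^k\rangle h_{nk}+o(1)=(\bar Jh_n)_j+o(1).
\]

\emph{The limit law.} Given $\epsilon>0$, fix $g_j$ with $B(e_j,g_j)\le J_{jj}+\epsilon$, and put $b^j=X^{e_j}[f_0]_{\gamma_0}-[g_j]_{\gamma_0}$. By the projection inequality for convex sets, the squared distance between $[g_j]_{\bar\gamma}$ and $[\bar g_j]_{\bar\gamma}$ is at most $Q_j(g_j)-Q_j(\bar g_j)$ for large $n$. Hence
\[
\limsup\|a^j-b^j\|_{(n)}^2\le\epsilon .
\]
By Condition \ref{C2} and polarization, the Gram matrix of the $b^j$ has a limit $J_\epsilon$. In the Hilbert space generated by $B$, the element $(e_j,g_j)$ is within $\sqrt\epsilon$ of its component orthogonal to all $(0,g)$, and $J$ is the Gram matrix of these components. So $J_\epsilon\to J$ as $\epsilon\to0$, and it follows that $\bar J\to J$.

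Let $U_n$ be the vector with entries $n^{-1/2}\sum_i(b^j_i/p_i)(Z_i)$, centered at its mean. The summands are bounded, so by (\ref{e0}) and Lindeberg's theorem $U_n\to N(0,J_\epsilon)$ in law. The formula for the mean gives
\[
\sqrt n(\tilde\gamma-\gamma_n)=-\bar J^{-1}n^{-1/2}\sum_i\{w_i(Z_i)-\E w_i(Z_i)\}+o(1)=-J^{-1}U_n+\zeta_n,
\]
where $\limsup\E|\zeta_n|^2\le C\epsilon$. The vector $U_n$ involves neither $\bar\gamma$ nor $\bar F$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of necessity]
Always $\limsup J_n(h,\epsilon)\le h^\T Jh$. If (\ref{crit}) fails, there are $h$, $\epsilon$ and $\delta>0$ such that, along a subsequence, $B_n(h,g_n)\le h^\T Jh-\delta$ with $\|g_n\|_\beta\le\epsilon\sqrt n$. Choose $\lambda\in(0,1)$ with $\lambda\epsilon<1/L$, and a fixed $g$ with $B(h,g)\le h^\T Jh+\lambda\delta/2$. Put $g_n^*=\lambda g_n+(1-\lambda)g$. By convexity, $B_n(h,g_n^*)\to b<h^\T Jh$ along a further subsequence.

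Let $\gamma_n=\gamma_0+h/\sqrt n$ and $F_n=F_0+g_n^*/\sqrt n$. For large $n$ we have $F_n\in\cF(\beta,L)$, and $F_n\to F_0$ uniformly on $\cS$ by Lemma \ref{compact}(a). By (\ref{e1}),
\[
\sqrt n([F_n]_{\gamma_n}-[F_0]_{\gamma_0})=-X^h[f_0]_{\gamma_0}+[g_n^*]_{\gamma_0}+o(1).
\]
Under $(\gamma_0,F_0)$ the variables $(p_{i\gamma_nF_n}/p_i)(Z_i)-1$ are thus centered, with total variance tending to $b$. They are uniformly $o(1)$ by (\ref{e0}). So the loglikelihood ratio tends in law to $N(-b/2,b)$. By the Neyman--Pearson lemma, the two error probabilities of any test between the two laws sum to at least $2\Phi(-\sqrt b/2)+o(1)$, where $\Phi$ is the standard normal distribution function.

If $\check\gamma$ were uniformly efficient, the test that rejects when $\sqrt n\,h^\T J(\check\gamma-\gamma_0)>h^\T Jh/2$ would have error sum tending to $2\Phi\{-(h^\T Jh)^{1/2}/2\}$. This is smaller, a contradiction.
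\end{proof}

\subsection{Proof of Theorem \ref{grideff}}
\begin{proof}
Let $W_x=[\log\tau_l,\log\tau_u]-x\gamma_0$ for $x=0,1$. Condition \ref{C1} holds with the interval $\cS=W_0\cup W_1$. Convergence of Riemann sums gives the limit $B$, with $B(1,g)=\{b_0(g)+b_1(g)\}/2$. Writing $e=xf_0-g$ and $W_x=[a,b]$, we have
\[
b_x(g)=\frac{e(a)^2}{F_0(a)}+\int_a^b\frac{(e')^2}{f_0}+\frac{e(b)^2}{1-F_0(b)}
\qquad\text{or}\qquad
b_x(g)=\E\frac{e(V)^2}{F_0(V)\{1-F_0(V)\}}
\]
in the panel and current status schemes, respectively. Here $\exp(V+x\gamma_0)$ is uniform on $[\tau_l,\tau_u]$. These are the information forms of the two continuous designs.

Let $\mathcal H$ denote the Sobolev space $H^1$ in the panel scheme and $L^2$ in the current status scheme. Then $b_x(g)$ is comparable to the squared $\mathcal H(W_x)$ norm of $e$. Since $f_0\ge1/L$ on $W_0\cap W_1$, we have $J>0$. By density, $J=\inf\{B(1,g):g\in\mathcal H(\cS)\}$. By scaling, it suffices to examine (\ref{crit}) for $h=1$. We use the notation of the proof of Theorem \ref{grid}.

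\emph{Sufficiency.} Let $g_n(v)=G_n(e^v)$ attain $J_n(1,\epsilon)$. Extend its values on the residual grid of sample $x$ to $W_x$. In the panel scheme use linear interpolation, constant beyond the end nodes. In the current status scheme use a step function. These extensions are bounded in $\mathcal H(W_x)$. Along a subsequence realizing $\liminf J_n(1,\epsilon)$ they converge weakly to functions $g^{(x)}$. The weights in the quadratic forms converge uniformly, so weak lower semicontinuity gives
\[
\liminf J_n(1,\epsilon)\ge\{b_0(g^{(0)})+b_1(g^{(1)})\}/2 .
\]
If $g^{(0)}=g^{(1)}$ on $W_0\cap W_1$, the two limits define one element of $\mathcal H(\cS)$, and the right side is at least $J$. It remains to prove this equality.

In the panel scheme the extensions converge uniformly. By (III), every subinterval of the overlap contains a point $s_l$ with $\delta_l\le C/(\kappa K)$. By (II),
\[
|G_n(s_l)-G_n(a_l)|\le C(\kappa K)^{-1}(1+\epsilon\sqrt nK^{-\beta}).
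\]
This tends to zero under either of the stated panel conditions, so the continuous limits agree.

In the current status scheme let $\omega$ be smooth and supported inside the overlap on the original time scale. The Fourier transform of $\omega G_n$ at frequency $\xi$ is $O(|\xi|^{-\beta}\|G_n\|_\beta)$, and $\beta>1$. By Poisson summation, the Riemann sum of $\omega G_n$ over either grid differs from $\int\omega G_n$ by $O(K^{-\beta}\sqrt n)=o(1)$. Hence $\int\omega(s)\{g^{(0)}-g^{(1)}\}(\log s)\,ds=0$ for all such $\omega$, and the limits agree.

\emph{Necessity.} Let $\theta$ be badly approximable, and use (I) with $y_l=f_0(\log s_l)$. In the panel scheme, suppose $K^{\beta+1}=O(\sqrt n)$ along a subsequence. Taking $\delta=\delta_*\ge c/K$ gives $J_n(1,\epsilon)=0$ for a large fixed $\epsilon$. In the current status scheme, suppose $K^\beta=O(\sqrt n)$ along a subsequence. Taking a small fixed $\delta$ and using (III) gives $J_n(1,\epsilon)\le C\delta<J$ for a large fixed $\epsilon$. In both cases (\ref{crit}) fails.
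\end{proof}

\subsection{Proof of Theorem \ref{iid}}
\begin{proof}
By the Cauchy--Schwarz inequality on each gap, $|g(v_i)|_i\le C\|g\|_{H^1(I)}\le C\|g\|_\beta$. If $M$ or $J$ is nonsingular, the $x_i$ span $\R^d$ for large $n$, almost surely.

(a) Consider functions of $(x_1,A_1)$ and the outcome, with inner product $\E\int ab\,d\nu_1$. Project each coordinate of $D_1x_1$ on the closure of $\{D_1g(v_1):g\in H^1(I)\}$. Let $\xi_1$ be the vector of residuals, and let $\xi_i$ be its copy for subject $i$. For all $h$ and $g$,
\[
\frac1n\sum_i\int\xi_i\,D_i\{h^\T x_i-g(v_i)\}\,d\nu_i=M_nh-n^{-1/2}\Lambda_n(g),
\]
where $M_n\to M$ almost surely and $\Lambda_n(g)=n^{-1/2}\sum_i\int\xi_iD_ig(v_i)\,d\nu_i$.

Each coordinate of $\Lambda_n$ is a normalized sum of independent, identically distributed, centered and square integrable elements of the Hilbert space $H^1(I)^*$. So $\|\Lambda_n\|=O_P(1)$. The left side of the display is at most $O_P(n^{-1/2})R_{\gamma_0}(h,g)$ in length. Hence
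\[
\sqrt n\,|M_nh|\le O_P(1)\,\|h\|_{\gamma_0,1}\qquad\text{uniformly in }h .
\]
Together with Theorem \ref{upper} and $\|\cdot\|_{\gamma_0,1}\le t\|\cdot\|_{\gamma_0,t}$, this proves the first assertion. If $Mh=0$, the strong law applied to fixed functions $g$ gives $n^{-1/2}\|h\|_{\gamma_0,1}\to0$, which proves the second.

(b) Conditions \ref{C1} and \ref{C2} hold almost surely, by the strong law and separability. Fix $h\ne0$ and $\epsilon>0$. Now let $\xi$ be the residual of $X^h[f_0]_{\gamma_0}$ for the inner product $\E\int ab/p_1\,d\nu_1$, and put $\Lambda_n(g)=\sqrt n\langle\xi,[g]_{\gamma_0}\rangle_n$. As before $\|\Lambda_n\|=O_P(1)$. Also $\|\xi\|_{(n)}^2\to h^\T Jh$. If $g_n$ attains $J_n(h,\epsilon)$, then
\[
\|\xi\|_{(n)}J_n(h,\epsilon)^{1/2}\ge\langle\xi,X^h[f_0]_{\gamma_0}-[g_n]_{\gamma_0}\rangle_n=h^\T Jh+o(1)-\Lambda_n(g_n/\sqrt n).
\]
By Lemma \ref{compact}(a), $g_n/\sqrt n\to0$ uniformly on $\cS$. By compactness, its $H^1(I)$ distance from the functions vanishing on $\cS$ tends to zero, and $\Lambda_n$ is zero on those functions. So the last term is $o_P(1)$, and (\ref{crit}) holds in probability.

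Every subsequence therefore has a further subsequence along which (\ref{crit}) holds almost surely for all rational $h$ and $\epsilon$. It then holds for all $h$ and $\epsilon$, since $J_n^{1/2}$ is uniformly Lipschitz in $h$ and monotone in $\epsilon$. Apply Theorem \ref{eff} conditionally on the design.
\end{proof}

\end{document}
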